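# On the distance between posterior mean and posterior geometric median under arbitrary priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean and geometric median of a high-dimensional distribution are known to be close when its components are weakly dependent. We study posterior distributions of a noisily observed signal, whose law on $\mathbb R^p$ may be arbitrary. Under isotropic Gaussian noise of level $\sigma$, posterior mean and posterior geometric median are at least $t\sigma$ apart with probability at most $C\sqrt p/t^2$, and the factor $\sqrt p$ is optimal. For iid noise components with a positive density and finite variance, the mean squared distance is $o(p)$ uniformly over priors if and only if the characteristic function of the noise has no simple zero. The same condition decides whether the posterior mean is asymptotically optimal, uniformly over priors, for all nondecreasing Lipschitz functions of the normalized Euclidean error.

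## 1 Introduction

The geometric median is often used as a robust substitute for the mean, although the two generally differ. Schwank and Drton (2025) showed that the difference vanishes in high dimensions for $M$-dependent distributions, under moment and density conditions. Some restriction is needed: for a two-point law with masses $2/3$ and $1/3$, the difference is comparable to the total spread in every dimension.

In denoising, and hence in denoising score matching (Vincent, 2011), the distribution whose center is sought is a posterior. Squared loss returns its mean, and unsquared Euclidean loss returns its geometric median. The posterior inherits dependence from the law of the data, which is unknown and rarely $M$-dependent.

We prove that suitable noise forces the two centers together, whatever the prior. Under standard Gaussian noise, the spread of the posterior can be of order $\sqrt p$, yet the expected distance between the centers is always $\mathcal O(p^{1/4})$. We also find the exact worst-case order of all its moments above the second. Among iid noise distributions with a positive density and finite variance, we then characterize those for which the root mean squared distance is $o(\sqrt p)$ uniformly over priors. Laplace and logistic noise qualify, whereas arbitrarily small perturbations of Gaussian noise can fail.

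Section 5 relates the results to earlier work. All theorems and lemmas are proven in the appendix.

## 2 Background and notation

Let $\mathbf X$ have an arbitrary distribution $\nu$ on $\mathbb R^p$, called the *prior*. We observe
$$\mathbf Y=\mathbf X+\mathbf Z,$$
where $\mathbf Z$ is independent of $\mathbf X$ and has iid components with density $f$ and variance $\sigma^2<\infty$. Shifting the noise changes nothing, so we take $\mathrm E[Z_1]=0$. The characteristic function is $\hat f(\omega):=\mathrm E[e^{\mathrm i\omega Z_1}]$. A *simple zero* is a real $\omega$ with $\hat f(\omega)=0$ and $\hat f'(\omega)\neq0$.

A subscript $\mathbf y$, as in $\mathrm E_{\mathbf y}$, indicates conditioning on $\mathbf Y=\mathbf y$. Since $\mathbf X=\mathbf Y-\mathbf Z$, the posterior has finite second moments almost surely, even if $\nu$ has none. We denote its mean by $\boldsymbol\mu$ and its covariance matrix by $\Sigma$. The *posterior geometric median* $\mathbf m$ is any measurable choice of a minimizer of $\mathbf a\mapsto\mathrm E_{\mathbf y}\|\mathbf X-\mathbf a\|$. We further set
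$$U:=\operatorname{tr}\Sigma,\qquad T:=\operatorname{Var}_{\mathbf y}\big[\|\mathbf X-\boldsymbol\mu\|^2\big]+\|\Sigma\|_F^2. \tag{1}$$
All of these are functions of $\mathbf Y$. Here $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Euclidean, Frobenius and operator norms. Note that $U\le\mathrm E_{\mathbf y}\|\mathbf Z\|^2$, so $\mathrm E[U]\le\sigma^2p$. The constants $C,c>0$ are absolute unless they carry a subscript.

## 3 Theoretical results

Table 1 collects the results.

| Result | Noise | Reference |
|---|---|---|
| $\mathrm P(\lVert\mathbf m-\boldsymbol\mu\rVert\ge t\sigma)\le C\sqrt p/t^2$ for every prior | Gaussian | Theorem 3.3 |
| The factor $\sqrt p$ is optimal | Gaussian | Theorem 3.4 |
| $\sup_\nu\mathrm E\lVert\mathbf m-\boldsymbol\mu\rVert^2=o(p)$ iff $\hat f$ has no simple zero | $f>0$, finite variance | Theorem 3.6 |

*Table 1: Results and the noise distributions they cover.*

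We start with three inequalities for a single distribution. Posteriors may have atoms, so we avoid inverse moments of $\|\mathbf X-\mathbf m\|$.

**Lemma 3.1.** *Let a distribution on $\mathbb R^p$ have mean $\boldsymbol\mu$, covariance $\Sigma$ and a geometric median $\mathbf m$, and define $U$ and $T\le\infty$ as in (1). Then $b:=\|\mathbf m-\boldsymbol\mu\|$ satisfies*
$$\text{(a)}\ \ b^2\le U,\qquad\text{(b)}\ \ b^3\le16\,\|\Sigma\|_{\rm op}\sqrt U,\qquad\text{(c)}\ \ b\,U\le64\,T^{3/4}.$$

Part (a) is standard (Minsker and Strawn, 2024) and gives the baseline $\mathrm E\|\mathbf m-\boldsymbol\mu\|^2\le\sigma^2p$. Part (c) improves on it when $T\ll U^2$, that is, when the distribution lies in a thin shell and has no dominant direction.

Under Gaussian noise, posteriors with large $U$ usually have this shape. As $U$ is random and may be far smaller than $p$, we need a bound at every scale. We measure the scale by $p-\|\mathbf Y-\boldsymbol\mu\|^2$, which differs from $U$ by $\mathcal O(\sqrt p)$ in $L^2$ when $\sigma=1$.

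**Lemma 3.2.** *Let $\mathbf Z\sim N(0,I_p)$. For every prior and every $u\ge\sqrt p$,*
$$\mathrm E\big[T\cdot1\{p-\|\mathbf Y-\boldsymbol\mu\|^2\le u\}\big]\le54\,u\sqrt p.$$
*In particular, $\mathrm E[T]\le54\,p^{3/2}$.*

Combining the two lemmas and summing over scales gives our main result for Gaussian noise.

**Theorem 3.3.** *Let $\mathbf Z\sim N(0,\sigma^2I_p)$. For every prior and every $t>0$,*
$$\mathrm P\big(\|\mathbf m-\boldsymbol\mu\|\ge t\sigma\big)\le\frac{C\sqrt p}{t^2}. \tag{2}$$
*Moreover, $\mathrm E\|\mathbf m-\boldsymbol\mu\|\le C\sigma p^{1/4}$ and*
$$\mathrm E\|\mathbf m-\boldsymbol\mu\|^2\le C\sigma^2\sqrt p\,\log(ep),\qquad \mathrm E\|\mathbf m-\boldsymbol\mu\|^k\le C_k\,\sigma^kp^{(k-1)/2}\quad(k>2).$$

For a matching example, we mix a Gaussian prior with a random code at channel capacity. With probability of order at least $p^{-1/2}$, the transmitted codeword then holds a majority of the posterior mass, but not nearly all of it. The median sits at the codeword while the mean does not.

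**Theorem 3.4.** *Let $\mathbf Z\sim N(0,\sigma^2I_p)$. For all sufficiently large $p$, there is a prior with*
$$\mathrm P\big(\|\mathbf m-\boldsymbol\mu\|\ge c\,\sigma\sqrt p\big)\ge c/\sqrt p.$$

Thus $\sqrt p$ in (2) cannot be replaced by anything of smaller order. The moment bounds are of optimal order for each $k>2$, and optimal up to the logarithm for $k=2$.

We turn to general noise, where the Gaussian identities behind Lemma 3.2 are unavailable. Their role is taken by a stability property: shifting one typical component of the observation hardly changes a posterior expectation.

**Lemma 3.5.** *Let $h\in\mathbb R$ be such that $f(\cdot-h)$ vanishes almost everywhere on $\{f=0\}$. There is a sequence $\varepsilon_p\to0$, depending only on $f$ and $h$, with the following property. For every prior and every measurable $\phi:\mathbb R^p\to\mathbb C$ with $|\phi|\le1$, the function $\Phi(\mathbf y):=\mathrm E_{\mathbf y}[\phi(\mathbf X)]$ satisfies*
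$$\frac1p\sum_{i=1}^p\mathrm E\,\big|\Phi(\mathbf Y+h\mathbf e_i)-\Phi(\mathbf Y)\big|^2\le\varepsilon_p.$$

Shifting $y_i$ replaces one factor $f$ of the likelihood by a translate of $f$. Taking a posterior covariance with $Z_i$ replaces it by $zf(z)$. So Lemma 3.5 controls posterior covariances as soon as $zf(z)$ can be approximated in $L^1$ by linear combinations of translates of $f$. On the Fourier side, this requires $\hat f'$ to vanish wherever $\hat f$ does, and that turns out to be the exact condition.

**Theorem 3.6.** *Let the density $f$ be positive almost everywhere and have finite variance. The following are equivalent, where $p\to\infty$, $\nu$ ranges over all priors on $\mathbb R^p$, and $\mathbf a$ over all measurable estimators.*

1. *$\hat f$ has no simple zero.*
2. *$\sup_\nu\mathrm E\|\mathbf m-\boldsymbol\mu\|^2=o(p)$.*
3. *$\sup_\nu\sup_{\mathbf a}\mathrm E\big[(\|\mathbf X-\boldsymbol\mu\|^2-\|\mathbf X-\mathbf a(\mathbf Y)\|^2)_+\big]=o(p)$.*
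4. *$\sup_\nu\mathrm E\|\Sigma\|_{\rm op}=o(p)$.*

*If $\hat f$ has a simple zero, all three suprema are at least $c_f\,p$ for large $p$. This last statement does not need $f$ to be positive.*

Statement 3 credits a competitor of the posterior mean with all its gains and ignores its losses. Since $(x-y)_+^2\le(x^2-y^2)_+$ for $x,y\ge0$, it implies
$$\mathrm E\,\ell\Big(\frac{\|\mathbf X-\boldsymbol\mu\|}{\sqrt p}\Big)\le\inf_{\mathbf a}\mathrm E\,\ell\Big(\frac{\|\mathbf X-\mathbf a(\mathbf Y)\|}{\sqrt p}\Big)+o(1), \tag{3}$$
uniformly over priors and nondecreasing 1-Lipschitz functions $\ell$. If $\hat f$ has a simple zero, the proof shows that (3) already fails for $\ell(x)=x$.

## 4 Examples

**Noise that qualifies.** Gaussian scale mixtures have a positive density and a positive characteristic function. Statements 2–4 therefore hold for Laplace and logistic noise, and for Student noise with more than two degrees of freedom.

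**Noise that does not.** The mixture $\frac12N(-a,1)+\frac12N(a,1)$ has $\hat f(\omega)=\cos(a\omega)e^{-\omega^2/2}$, so it fails for every $a>0$. The sum of two independent copies of this noise has only double zeros, and qualifies again.

**Dependent noise.** Let $f$ qualify, and let $\mathbf Y=\mathbf X+A\mathbf Z$ with $A$ invertible and $\|A\|_{\rm op}$ bounded in $p$. An example is a moving average started from zero. Applying statement 4 to the signal $A^{-1}\mathbf X$ gives $\mathrm E\|\Sigma\|_{\rm op}=o(p)$, and still $\mathrm E[U]=\mathcal O(p)$. Statements 2 and 3 follow as in Section A.3.

**Positivity cannot be dropped.** Let $f$ be uniform on $S=[-1,1]\cup[\sqrt7-\sqrt2,\sqrt7+\sqrt2]$. Then $\omega\hat f(\omega)$ is proportional to $\sin\omega+e^{\mathrm i\sqrt7\omega}\sin(\sqrt2\omega)$. A zero $\omega\ne0$ would require one of $(1\pm\sqrt2)\omega$, and also one of $\sqrt7\omega$ and $\sqrt2\omega$, to lie in $\pi\mathbb Z$. This is impossible, so $\hat f$ has no zeros.

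Now draw $2N$ atoms uniformly from a cube of volume $2N|S|^p$, and give half of them twice the prior mass of the others. As $N\to\infty$, the number of false atoms in $\mathbf Y-S^p$ becomes Poisson with mean one. With limiting probability $1/(2e)$ there is exactly one, and its mass differs from that of the true atom. The posterior then has masses $2/3$ and $1/3$, so $\|\mathbf m-\boldsymbol\mu\|=\|\mathbf Z-\mathbf Z'\|/3$ for an independent copy $\mathbf Z'$. Hence $\sup_\nu\mathrm E\|\mathbf m-\boldsymbol\mu\|^2\ge\sigma^2p/(9e)$.

**The componentwise median behaves differently.** Take Gaussian noise and iid Bernoulli(1/3) signal components. Each posterior component is a two-point law whose median almost surely differs from its mean. The mean squared distance from the componentwise median to $\boldsymbol\mu$ is therefore a positive constant times $p$.

## 5 Discussion

Minsker and Strawn (2024) bound the distance between mean and geometric median through inverse moments of the norm. Schwank and Drton (2025) obtain the Euclidean rate $\mathcal O(p^{-1/2})$ for their class of $M$-dependent laws. Their iid case corresponds formally to a flat prior, for which the posterior is the law of $\mathbf y-\mathbf Z$. Theorem 3.6 determines, for positive densities, when closeness relative to the scale $\sqrt p$ survives an arbitrary prior. Theorem 3.4 shows that their much faster rate cannot survive in mean square.

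It is well known that noisy observations reduce posterior correlations (Montanari, 2008; Eldan, 2020; Barbier, 2021; El Alaoui and Montanari, 2022). The relevant bounds there average over the amount of information revealed, whereas our noise distribution is fixed. The closest fixed-level result we know is in arXiv:2612.37978, where the worst-case order of $\mathrm E\|\Sigma\|_F^2$ under Gaussian noise is found to be $\sigma^4p^{3/2}$. This is the Frobenius part of Lemma 3.2 at $u=p$. Combined with Lemma 3.1(b), it would give only $\mathrm E\|\mathbf m-\boldsymbol\mu\|^2=\mathcal O(\sigma^2p^{5/6})$. The sharp exponent comes from the shell term and the localization in $u$. Univariate posterior medians under Gaussian noise have been studied with a different question in mind, namely when they are linear (Barnes et al., 2024).

Several ingredients are classical. The second integration by parts in Lemma 3.2 is a weighted form of the computation for Fisher information along the heat flow (Villani, 2000). Theorem 3.4 uses random coding and the normal approximation of the information density (Polyanskiy et al., 2010). Lemma 3.5 parallels the bound on the total influence of monotone Boolean functions (O'Donnell, 2014), and Lemma A.1 is the Beurling–Pollard argument (Pollard, 1953).

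The results bear on methods that estimate scores or velocity fields by geometric medians (Schwank et al., 2025; Heilmann and Ochs, 2026). For Gaussian noise, $(\boldsymbol\mu-\mathbf Y)/\sigma^2$ is the score of $\mathbf Y$. By Theorem 3.3, replacing $\boldsymbol\mu$ with $\mathbf m$ costs a mean squared error of at most $C\sigma^{-2}\sqrt p\log(ep)$, at every noise level and for all data distributions. This also limits the robustness that can be gained. The theorem applies to contaminated priors, including rowwise contamination, so the median denoiser follows the least squares denoiser of the contaminated law.

All our statements concern population quantities. We do not know whether the logarithm for $k=2$ is needed, or whether a distance of order $\sigma p^{1/4}$ can occur with probability bounded away from zero. For non-Gaussian noise, Theorem 3.6 gives no rate.

# Supplementary Material

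## A Proofs and additional lemmas

### A.1 Proof of Theorem 3.3

By scaling, assume $\sigma=1$. Write $b:=\|\mathbf m-\boldsymbol\mu\|$ and
$$\chi:=\mathrm E_{\mathbf y}\|\mathbf Z\|^2-p=U+\|\mathbf y-\boldsymbol\mu\|^2-p. \tag{4}$$
Conditional Jensen's inequality and the moments of the chi-squared law give $\mathrm E[\chi^2]\le2p$ and $\mathrm E|\chi|^k\le C_kp^{k/2}$ for $k\ge1$.

The bound (2) is trivial for $t^2\le\sqrt p$, so let $t^2>\sqrt p$. Then
$$\mathrm P(\chi<-t^2)\le2p/t^4\le2\sqrt p/t^2.$$
By Lemma 3.1(a), $b\ge t$ implies $U\ge t^2$. For $j\ge0$, put $u_j:=2^jt^2$ and
$$E_j:=\{b\ge t,\ u_j\le U<2u_j,\ \chi\ge-t^2\}.$$
On $E_j$, we have $p-\|\mathbf Y-\boldsymbol\mu\|^2=U-\chi\le3u_j$, and Lemma 3.1(c) gives $T\ge(tu_j/64)^{4/3}$. By Markov's inequality and Lemma 3.2,
$$\mathrm P(E_j)\le\frac{162\,u_j\sqrt p}{(tu_j/64)^{4/3}}=C\,2^{-j/3}\,\frac{\sqrt p}{t^2}.$$
Summing over $j$ proves (2).

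For the moments, write $\mathrm E[b^k]=\int_0^\infty kt^{k-1}\mathrm P(b\ge t)\,\mathrm dt$. If $t^2\ge2p$, then $b^2\le U\le p+\chi$ yields
$$\mathrm P(b\ge t)\le\mathrm P(\chi\ge t^2/2)\le C_kp^{k/2}t^{-2k},$$
so this range contributes at most $C_k$. On $t^2<2p$, integrate the bound $\min(1,C\sqrt p/t^2)$. The result is at most $Cp^{1/4}$ for $k=1$, $C\sqrt p\log(ep)$ for $k=2$, and $C_kp^{(k-1)/2}$ for $k>2$. ∎

### A.2 Proof of Theorem 3.4

Assume $\sigma=1$. Let $N:=\lceil2^{p/2}\rceil$, draw $\mathbf x_1,\dots,\mathbf x_N$ independently from $N(0,I_p)$, and set
$$\nu:=\frac12N(0,I_p)+\frac1{2N}\sum_{j=1}^N\delta_{\mathbf x_j}.$$
It suffices to prove the claim on average over the $\mathbf x_j$. Let $\varphi_v$ be the density of $N(0,vI_p)$. The posterior is proportional to
$$N(\mathbf Y/2,I_p/2)+\sum_{j=1}^NW_j\delta_{\mathbf x_j},\qquad W_j:=\frac{\varphi_1(\mathbf Y-\mathbf x_j)}{N\varphi_2(\mathbf Y)}.$$
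With probability $1/2$, the signal is one of the atoms. We condition on this event, and by symmetry on $\mathbf X=\mathbf x_1$. Then $(\mathbf x_1,\mathbf Y)$ is independent of $\mathbf x_2,\dots,\mathbf x_N$.

*The true atom.* We have
$$\log W_1=\log\frac{2^{p/2}}N+\sum_{i=1}^p\Big(\frac{Y_i^2}4-\frac{Z_i^2}2\Big).$$
The first term lies in $[-\log2,0]$. The summands are iid, centered and nondegenerate, with finite third moment. By the Berry–Esseen theorem, a sufficiently large absolute constant $K$ satisfies $\mathrm P(4\le W_1\le K)\ge2/\sqrt p$ for all large $p$. The vector $\mathbf v:=\mathbf Y/2-\mathbf x_1$ is $N(0,I_p/2)$, so $\mathrm P(\|\mathbf v\|<\sqrt p/2)=\mathcal O(1/p)$ by Chebyshev's inequality. Hence, for large $p$,
$$\mathrm P\big(4\le W_1\le K,\ \|\mathbf v\|\ge\sqrt p/2\big)\ge1/\sqrt p. \tag{5}$$

*The other atoms.* Given $(\mathbf x_1,\mathbf Y)$ and $j\ge2$, weighting the law of $\mathbf x_j$ by $NW_j$ turns it into $N(\mathbf Y/2,I_p/2)$. The two sums in
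$$\sum_{j\ge2}W_j\le2,\qquad\sum_{j\ge2}W_j\,|\langle\mathbf x_j-\mathbf Y/2,\mathbf v\rangle|\le4\|\mathbf v\| \tag{6}$$
therefore have conditional expectations at most $1$ and $\|\mathbf v\|$. By Markov's inequality, (6) holds with conditional probability at least $1/4$.

*Conclusion.* On the events in (5) and (6), the atom $\mathbf x_1$ has posterior mass at least $4/7>1/2$. By the triangle inequality it is the unique geometric median. Since $\mathbf x_j-\mathbf x_1=\mathbf v+(\mathbf x_j-\mathbf Y/2)$, for large $p$ we get
$$\langle\boldsymbol\mu-\mathbf x_1,\mathbf v\rangle=\frac{\|\mathbf v\|^2+\sum_{j\ge2}W_j\big(\|\mathbf v\|^2+\langle\mathbf x_j-\mathbf Y/2,\mathbf v\rangle\big)}{1+\sum_{j\ge1}W_j}\ge\frac{\|\mathbf v\|^2-4\|\mathbf v\|}{K+3}.$$
Thus $\|\boldsymbol\mu-\mathbf m\|\ge(\sqrt p/2-4)/(K+3)$ with overall probability at least $1/(8\sqrt p)$. ∎

### A.3 Proof of Theorem 3.6

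We show that 1 implies 4, that 4 implies 2 and 3, and that a simple zero makes all three suprema at least $c_fp$.

**1 implies 4.** For measurable $\phi:\mathbb R^p\to\mathbb C$ with $|\phi|\le1$, let
$$\boldsymbol\Gamma^\phi(\mathbf y):=\mathrm E_{\mathbf y}\big[(\mathbf X-\boldsymbol\mu)\,\phi(\mathbf X)\big].$$
We first prove
$$\gamma_p:=\sup_{\nu,\phi}\ \frac1p\,\mathrm E\|\boldsymbol\Gamma^\phi\|^2\longrightarrow0. \tag{7}$$

Let $\rho$ be the density of $\mathbf Y$. Take $\Phi$ as in Lemma 3.5, set to zero where the posterior is undefined. For $k\in L^1(\mathbb R)$, define
$$Q_ik(\mathbf y):=\int\big(\phi(\mathbf x)-\Phi(\mathbf y)\big)\,k(y_i-x_i)\prod_{j\ne i}f(y_j-x_j)\,\nu(\mathrm d\mathbf x).$$
The map $Q_i$ is linear, and $\|Q_ik\|_{L^1(\mathbb R^p)}\le2\|k\|_{L^1}$. Consequently,
$$|k|_*:=\limsup_{p\to\infty}\ \sup_{\nu,\phi}\ \frac1p\sum_{i=1}^p\|Q_ik\|_{L^1}$$
is a seminorm bounded by $2\|k\|_{L^1}$. Its null space is a closed linear subspace of $L^1$.

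For $k=f(\cdot-h)$, we have $Q_ik(\mathbf y)=\rho(\mathbf y-h\mathbf e_i)\big(\Phi(\mathbf y-h\mathbf e_i)-\Phi(\mathbf y)\big)$ almost everywhere. Thus
$$\|Q_ik\|_{L^1}=\mathrm E\,|\Phi(\mathbf Y)-\Phi(\mathbf Y+h\mathbf e_i)|.$$
As $f$ is positive, Lemma 3.5 applies to every $h$, and the null space contains all translates of $f$. By Lemma A.1, it also contains $k(z)=zf(z)$. For this $k$, we have $Q_ik=-\rho\,\Gamma_i^\phi$, so
$$\sup_{\nu,\phi}\ \frac1p\sum_{i=1}^p\mathrm E|\Gamma_i^\phi|\longrightarrow0.$$
To pass to squares, note that $|\Gamma_i^\phi|^2\le\mathrm E_{\mathbf y}[Z_i^2]$ and $x\,1\{x>2K\}\le2(x-K)_+$. By Jensen's inequality, for every $K>0$,
$$\mathrm E|\Gamma_i^\phi|^2\le\sqrt{2K}\,\mathrm E|\Gamma_i^\phi|+2\,\mathrm E\big[(Z_1^2-K)_+\big].$$
Averaging over $i$, and letting $p\to\infty$ and then $K\to\infty$, proves (7).

Next, let $\tau:=3\sigma\sqrt p$. Take an independent $\mathbf G\sim N(0,I_p)$ and set $\phi_{\mathbf G}(\mathbf x):=e^{\mathrm i\langle\mathbf G,\mathbf x\rangle/\tau}$. For every unit vector $\mathbf w$,
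$$\mathrm E_{\mathbf G}\big[\langle\mathbf G,\mathbf w\rangle\,\overline{\phi_{\mathbf G}(\boldsymbol\mu)}\,\phi_{\mathbf G}(\mathbf x)\big]=\frac{\mathrm i}\tau\,\langle\mathbf x-\boldsymbol\mu,\mathbf w\rangle\,e^{-\|\mathbf x-\boldsymbol\mu\|^2/(2\tau^2)}.$$
Multiply by $\langle\mathbf x-\boldsymbol\mu,\mathbf w\rangle$, integrate over the posterior, and apply the Cauchy–Schwarz inequality in $\mathbf G$. This gives
$$\mathrm E_{\mathbf y}\Big[\langle\mathbf X-\boldsymbol\mu,\mathbf w\rangle^2e^{-\|\mathbf X-\boldsymbol\mu\|^2/(2\tau^2)}\Big]\le\tau\,\big(\mathrm E_{\mathbf G}\|\boldsymbol\Gamma^{\phi_{\mathbf G}}(\mathbf y)\|^2\big)^{1/2}.$$
The right hand side does not depend on $\mathbf w$. Taking the supremum over $\mathbf w$ and then expectations,
$$\mathrm E\|\Sigma\|_{\rm op}\le\sqrt e\,\tau\sqrt{p\gamma_p}+\mathrm E\big[\|\mathbf X-\boldsymbol\mu\|^2\,1\{\|\mathbf X-\boldsymbol\mu\|>\tau\}\big].$$
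The first term is $o(p)$ by (7). For the second, write
$$\|\mathbf X-\boldsymbol\mu\|^2\le2\|\mathbf Z\|^2+2\,\mathrm E\big[\|\mathbf Z\|^2\mid\mathbf Y\big]=:4\sigma^2p+D.$$
If $\|\mathbf X-\boldsymbol\mu\|>\tau$, then $D>5\sigma^2p$, and so $\|\mathbf X-\boldsymbol\mu\|^2\le2D$. The second term is therefore at most $2\,\mathrm E|D|\le8\,\mathrm E\big|\|\mathbf Z\|^2-\sigma^2p\big|$. This bound does not involve $\nu$, and it is $o(p)$ by the law of large numbers in $L^1$.

**4 implies 2 and 3.** Lemma 3.1(b) and Hölder's inequality give
$$\mathrm E\|\mathbf m-\boldsymbol\mu\|^2\le\big(16\,\mathrm E\|\Sigma\|_{\rm op}\big)^{2/3}(\mathrm E[U])^{1/3},$$
which yields 2. For 3, write $\mathbf a(\mathbf y)-\boldsymbol\mu=t\mathbf w$ with a unit vector $\mathbf w$, and put $\xi:=\langle\mathbf X-\boldsymbol\mu,\mathbf w\rangle$. Then $\|\mathbf X-\boldsymbol\mu\|^2-\|\mathbf X-\mathbf a\|^2=2t\xi-t^2\le\xi^2$. Hence
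$$\mathrm E\big[(\|\mathbf X-\boldsymbol\mu\|^2-\|\mathbf X-\mathbf a(\mathbf Y)\|^2)_+\big]\le\mathrm E\|\Sigma\|_{\rm op}. \tag{8}$$

**A simple zero.** Let $\omega$ be a simple zero. Since $\hat f(-\omega)=\overline{\hat f(\omega)}$, we may take $\omega>0$. Then $\int\cos(\omega(y-z))f(z)\,\mathrm dz=0$ for all $y$, while
$$d(y):=\int z\cos(\omega(y-z))f(z)\,\mathrm dz$$
is a sinusoid of amplitude $|\hat f'(\omega)|$. Its mean square over a period is $\delta^2:=|\hat f'(\omega)|^2/2\in(0,\sigma^2/2]$. Write $\mathbf d(\mathbf y):=(d(y_i))_{i\le p}$.

Let $L$ be a positive multiple of $2\pi/\omega$, and let $J$ be uniform on $\{0,1\}$. Given $J$, draw the $X_i$ independently with density $(1+J\cos\omega x)/(2L)$ on $[-L,L]$. The posterior density of $\mathbf Z$ is proportional to
$$\frac12\Big(1+\prod_i\big(1+\cos(\omega(y_i-z_i))\big)\Big)\prod_if(z_i)\cdot1\{\mathbf y-\mathbf z\in[-L,L]^p\}.$$
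Without the indicator, this is a probability density with mean $\mathbf d(\mathbf y)/2$.

Fix $p$ and let $L\to\infty$. With probability tending to one, $\mathbf Y$ has distance more than $\sqrt L$ from the complement of the cube. The indicator then changes the mass and the first moment by at most $2^p\,\mathrm E[(1+\|\mathbf Z\|)1\{\|\mathbf Z\|>\sqrt L\}]$, which tends to zero. So $\mathrm E[\mathbf Z\mid\mathbf Y]-\mathbf d(\mathbf Y)/2\to0$ in probability. Being bounded in $L^2$, it also converges in $L^1$. Therefore
$$\mathrm E\|\mathbf X-\boldsymbol\mu\|-\mathrm E\|\mathbf Z-\mathbf d(\mathbf Y)/2\|\longrightarrow0\qquad(L\to\infty). \tag{9}$$

Given $J$, the pairs $(Z_i,\ Y_i\bmod2\pi/\omega)$ are iid with density $\frac\omega{2\pi}f(z)\big(1+J\cos(\omega(y-z))\big)$, whatever the value of $L$. Thus $\mathrm E[d(Y_i)^2\mid J]=\delta^2$ and $\mathrm E[Z_id(Y_i)\mid J]=J\delta^2$. By the law of large numbers in $L^1$, for every $\alpha\in\mathbb R$,
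$$\frac{\mathrm E\|\mathbf Z-\alpha\mathbf d(\mathbf Y)\|}{\sqrt p}\xrightarrow{p\to\infty}r(\alpha):=\frac12\sqrt{\sigma^2+\alpha^2\delta^2}+\frac12\sqrt{\sigma^2-2\alpha\delta^2+\alpha^2\delta^2}.$$
We compute
$$r'(\tfrac12)=\frac{\delta^2}4\Big(\frac1{\sqrt{\sigma^2+\delta^2/4}}-\frac1{\sqrt{\sigma^2-3\delta^2/4}}\Big)<0.$$
Choose $\alpha$ with $r(\alpha)<r(\frac12)$ and put $\mathbf a(\mathbf y):=\mathbf y-\alpha\mathbf d(\mathbf y)$. By (9), for large $p$ and large $L=L(p)$,
$$\mathrm E\|\mathbf X-\boldsymbol\mu\|-\mathrm E\|\mathbf X-\mathbf a(\mathbf Y)\|\ge\sqrt{c_f\,p}. \tag{10}$$

Since $\mathrm E\|\mathbf X-\mathbf m\|\le\mathrm E\|\mathbf X-\mathbf a(\mathbf Y)\|$, the triangle inequality gives $\mathrm E\|\mathbf m-\boldsymbol\mu\|\ge\sqrt{c_fp}$. So the supremum in 2 is at least $c_fp$. The same bound follows for 3 from (10) and $(x-y)_+^2\le(x^2-y^2)_+$, and then for 4 from (8). Positivity of $f$ was not used in this part. ∎

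### A.4 Proof of Lemma 3.1

Here $\mathbf X$ has the given distribution. Let $R:=\|\mathbf X-\mathbf m\|$ and $\lambda:=\|\Sigma\|_{\rm op}$. Part (a) follows from
$$b\le\mathrm E[R]\le\mathrm E\|\mathbf X-\boldsymbol\mu\|\le\sqrt U.$$
From now on assume $b>0$.

All directional derivatives of the median objective at $\mathbf m$ are nonnegative. This means
$$\Big\|\mathrm E\Big[\frac{\mathbf X-\mathbf m}R\,1\{R>0\}\Big]\Big\|\le\mathrm P(R=0).$$
So there is a random vector $\mathbf n$ with $\|\mathbf n\|\le1$, $\mathbf X-\mathbf m=R\,\mathbf n$ and $\mathrm E[\mathbf n]=0$, obtained by choosing a suitable constant on $\{R=0\}$. Put $\mathbf w:=(\boldsymbol\mu-\mathbf m)/b$, $\eta:=\langle\mathbf n,\mathbf w\rangle$ and $\xi:=\langle\mathbf X-\boldsymbol\mu,\mathbf w\rangle$. Then
$$R\eta=b+\xi,\qquad|\eta|\le1,\qquad\mathrm E[\eta]=\mathrm E[\xi]=0,\qquad\mathrm E[\xi^2]\le\lambda. \tag{11}$$

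*Part (b).* If $b^2\le16\lambda$, the claim follows from (a). Otherwise, each of the events $\{\xi<-b/2\}$ and $\{R>4\sqrt U\}$ has probability at most $1/4$. Outside both, $\eta\ge b/(8\sqrt U)$. On the other hand, $\eta<0$ forces $\xi\le-b$, which has probability at most $\lambda/b^2$. Thus
$$0=\mathrm E[\eta]\ge\frac b{16\sqrt U}-\frac\lambda{b^2},$$
which is the claim.

*Part (c).* With $\theta:=T/U^2$, the claim reads $b\le64\,\theta^{3/4}\sqrt U$. For $\theta\ge1/256$, it follows from (a). Let $\theta<1/256$, so that $\lambda\le\sqrt\theta\,U\le U/16$. Put $r:=\|R\|_{L^2}\ge\sqrt U$ and $\kappa:=\|R-r\|_{L^2}$. By (11),
$$b=\mathrm E[(R-r)\eta]\le\kappa\,\|\eta\|_{L^2}\le\kappa. \tag{12}$$
We have $|R-r|\le|R^2-r^2|/r$ and $R^2=\|\mathbf X-\boldsymbol\mu\|^2+2b\xi+b^2$. Therefore
$$\kappa^2\le\frac{\operatorname{Var}[R^2]}U\le\frac{2T+8b^2\lambda}U\le2\theta U+\frac{\kappa^2}2,$$
which gives $\kappa\le2\sqrt{\theta U}$. Further, using $\theta^{1/4}\le1/4$,
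$$r\,\|\eta\|_{L^2}\le\|R\eta\|_{L^2}+\kappa\le\sqrt\lambda+2\kappa\le(\theta^{1/4}+4\theta^{1/2})\sqrt U\le2\theta^{1/4}\sqrt U.$$
So $\|\eta\|_{L^2}\le2\theta^{1/4}$, and (12) yields $b\le4\theta^{3/4}\sqrt U$. ∎

### A.5 Proof of Lemma 3.2

The density $\rho$ of $\mathbf Y$ is smooth and positive. For a polynomial $h$, differentiation under the integral gives
$$\nabla\,\mathrm E_{\mathbf y}[h(\mathbf X,\mathbf y)]=\mathrm E_{\mathbf y}[\nabla_{\mathbf y}h]+\operatorname{Cov}_{\mathbf y}(\mathbf X,h).$$
Let $\mathbf s:=\nabla\log\rho$, $H:=\nabla^2\log\rho$ and $q:=\|\mathbf s\|^2$, and take $\chi$ from (4). The identities of Tweedie and Hatsell–Nolte (Efron, 2011; Hatsell and Nolte, 1971) state that $\mathbf s=\boldsymbol\mu-\mathbf y=-\mathrm E_{\mathbf y}[\mathbf Z]$ and $H=\Sigma-I_p$. It follows that
$$\chi=\operatorname{div}\mathbf s+q,\qquad\nabla q=2H\mathbf s,\qquad\nabla\chi=-2\mathbf s+\operatorname{Cov}_{\mathbf y}(\mathbf X,\|\mathbf Z\|^2). \tag{13}$$
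By Jensen's inequality and the law of total variance,
$$\mathrm E[q]\le p,\qquad\mathrm E[\chi^2]\le2p,\qquad\mathrm E\big[\operatorname{Var}_{\mathbf Y}\|\mathbf Z\|^2\big]\le2p. \tag{14}$$

Let $\mathbf F$ be a smooth vector field such that $\rho\mathbf F$ and $\operatorname{div}(\rho\mathbf F)$ are integrable. Then $\int\operatorname{div}(\rho\mathbf F)=0$, that is,
$$\mathrm E\big[\operatorname{div}\mathbf F+\langle\mathbf s,\mathbf F\rangle\big]=0. \tag{15}$$
The entries of $\mathbf s$ and of its derivatives are polynomials in posterior moments of $\mathbf Z$. They have finite moments of all orders for every prior, which justifies (15) for the two fields below.

Choose a smooth nondecreasing $g:\mathbb R\to[0,1]$ with $g=0$ on $(-\infty,p-2u]$ and $g=1$ on $[p-u,\infty)$. Let $G(x):=\int_{-\infty}^xg$. Since $q=\|\mathbf y-\boldsymbol\mu\|^2$, it suffices to bound $\mathrm E[g(q)\,T]$.

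*The variance along the score.* Apply (15) to $\mathbf F=G(q)\,\mathbf s$. By (13),
$$2\,\mathrm E[g(q)\,\mathbf s^\top H\mathbf s]=-\mathrm E[G(q)\,\chi].$$
As $q-p=\chi-U\le\chi$, we have $0\le G(q)\le2u+|\chi|$. Using (14), $\Sigma=H+I_p$ and $u\ge\sqrt p$, we obtain
$$A:=\mathrm E[g(q)\,\mathbf s^\top\Sigma\,\mathbf s]\le u\sqrt{2p}+2p\le4u\sqrt p. \tag{16}$$

*The Frobenius norm.* Now take $\mathbf F=g(q)H\mathbf s$. Note that
$$\operatorname{div}(H\mathbf s)=\|H\|_F^2+\langle\mathbf s,\nabla\operatorname{div}\mathbf s\rangle,\qquad\nabla\operatorname{div}\mathbf s=\nabla\chi-2H\mathbf s.$$
Together with (13), this gives
$$\operatorname{div}\mathbf F+\langle\mathbf s,\mathbf F\rangle=2g'(q)\|H\mathbf s\|^2+g(q)\Big(\|H\|_F^2-q-\mathbf s^\top\Sigma\,\mathbf s+\operatorname{Cov}_{\mathbf y}\big(\langle\mathbf s,\mathbf X\rangle,\|\mathbf Z\|^2\big)\Big).$$
The term created by the cutoff is nonnegative and can be discarded. By (15), (14) and the Cauchy–Schwarz inequality,
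$$\mathrm E[g(q)\|H\|_F^2]\le p+A+\sqrt{2pA}\le2p+\tfrac32A.$$
Since $\|\Sigma\|_F^2\le2\|H\|_F^2+2p$, we conclude that $\mathrm E[g(q)\|\Sigma\|_F^2]\le6p+3A$.

*The shell.* From $\|\mathbf X-\boldsymbol\mu\|^2=\|\mathbf Z\|^2+2\langle\mathbf s,\mathbf Z\rangle+q$, we get
$$\operatorname{Var}_{\mathbf y}\|\mathbf X-\boldsymbol\mu\|^2\le2\operatorname{Var}_{\mathbf y}\|\mathbf Z\|^2+8\,\mathbf s^\top\Sigma\,\mathbf s.$$
After multiplication by $g(q)$, the right hand side has expectation at most $4p+8A$.

Altogether, (16) yields $\mathrm E[g(q)\,T]\le10p+11A\le54\,u\sqrt p$. For $u=p$, the indicator in the lemma is identically one. ∎

### A.6 Proof of Lemma 3.5

Let $\Lambda(z):=f(z-h)/f(z)$ on $\{f>0\}$. By assumption, $\Lambda$ is the density of $Z_i+h$ with respect to the law of $Z_i$. In particular, $\mathrm E[\Lambda(Z_i)]=1$.

The variable $\Phi(\mathbf Y+h\mathbf e_i)$ is a function of $\mathbf Y$, and $\Phi(\mathbf Y)$ is the orthogonal projection of $\phi(\mathbf X)$ onto such functions. Pythagoras' theorem and a change of measure in $Z_i$ give
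$$\begin{aligned}\mathrm E|\Phi(\mathbf Y+h\mathbf e_i)-\Phi(\mathbf Y)|^2&=\mathrm E|\phi(\mathbf X)-\Phi(\mathbf Y+h\mathbf e_i)|^2-\mathrm E|\phi(\mathbf X)-\Phi(\mathbf Y)|^2\\&=\mathrm E\big[|\phi(\mathbf X)-\Phi(\mathbf Y)|^2\,(\Lambda(Z_i)-1)\big].\end{aligned}$$
The average over $i$ is at most
$$\varepsilon_p:=4\,\mathrm E\Big|\frac1p\sum_{i=1}^p\Lambda(Z_i)-1\Big|,$$
which tends to zero by the law of large numbers in $L^1$. ∎

### A.7 Additional lemma

**Lemma A.1.** *Let $f$ be a density with finite variance such that $\hat f$ has no simple zero. Then $k(z):=zf(z)$ lies in the closed linear span of the translates of $f$ in $L^1(\mathbb R)$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that every $v\in L^\infty$ with $v*f=0$ satisfies $v*k=0$. The function $v*k$ is bounded and continuous, so it is the pointwise limit of its convolutions with Fejér kernels. Replacing $v$ by such a convolution, we may assume that the distribution $\hat v$ has compact support $E$.

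We use the following form of Wiener's theorem (Rudin, 1991, Thm. 9.3): if $v\in L^\infty$, $f\in L^1$ and $v*f=0$, then $\hat f$ vanishes on the support of $\hat v$. Since no zero is simple, $\hat k=-\mathrm i\hat f'$ also vanishes on $E$. It is Lipschitz because $f$ has finite variance.

Take a Schwartz function $\psi$ with $\psi(0)=1$ and $\hat\psi$ supported in $[-1,1]$. For $0<\epsilon<1$, put $v_\epsilon(x):=v(x)\psi(\epsilon x)$. Then $\|v_\epsilon\|_{L^2}=\mathcal O(\epsilon^{-1/2})$. The transform $\hat v_\epsilon$ is supported in the bounded set $E+[-\epsilon,\epsilon]$, on which $|\hat k|=\mathcal O(\epsilon)$. By Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|v_\epsilon*k\|_\infty\le\frac1{2\pi}\int|\hat v_\epsilon\,\hat k|=\mathcal O(\epsilon^{1/2}).$$
As $\epsilon\to0$, dominated convergence gives $v_\epsilon*k\to v*k$ pointwise. Hence $v*k=0$. ∎

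## References

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference* 10, 597–623.

Barnes, L. P., Dytso, A., Liu, J., Poor, H. V. (2024). $L^1$ estimation: on the optimality of linear estimators. *IEEE Trans. Inf. Theory* 70, 8026–8039.

*Distribution-free regularity bounds for diffusion models* (2026). arXiv:2612.37978.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 1602–1614.

El Alaoui, A., Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68, 7423–7426.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 737–755.

Hatsell, C., Nolte, L. (1971). Some geometric properties of the likelihood ratio. *IEEE Trans. Inf. Theory* 17, 616–618.

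Heilmann, P.-H., Ochs, P. (2026). Euclidean distance-based flow matching. arXiv:2610.18534.

Minsker, S., Strawn, N. (2024). The geometric median and applications to robust mean estimation. *SIAM J. Math. Data Sci.* 6, 504–533.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Pollard, H. (1953). The harmonic analysis of bounded functions. *Duke Math. J.* 20, 499–512.

Polyanskiy, Y., Poor, H. V., Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* 56, 2307–2359.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

Schwank, R., Drton, M. (2025). On the distance between mean and geometric median in high dimensions. arXiv:2508.12926.

Schwank, R., McCormack, A., Drton, M. (2025). Robust score matching. arXiv:2501.05105.

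Villani, C. (2000). A short proof of the "concavity of entropy power". *IEEE Trans. Inf. Theory* 46, 1695–1696.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* 23, 1661–1674.
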